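# Hybrid MKNF Knowledge Bases without DL-safety: Decidability of the Well-founded Semantics over $\mathcal{SROIQ}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases combine a description logic (DL) ontology with non-monotonic rules. To obtain decidability, the rules are required to be DL-safe, which confines them to the individuals named in the knowledge base. Without this restriction the two-valued semantics is undecidable. We show that the well-founded semantics, as given by its alternating fixpoint, needs no such restriction for $\mathcal{SROIQ}$, the DL underlying OWL 2 DL. For arbitrary function-free, non-disjunctive rules, with variables ranging over infinitely many standard names, the fixpoint has a computable finite representation. Query answering is $\mathrm{P^{NP}}$-complete in data complexity. The upper bound known for DL-safe rules is thus retained, although unsafe rules express queries that no DL-safe knowledge base expresses under this semantics.

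For light-weight DLs the outcome varies. Data complexity stays polynomial for universal Horn ontologies, such as those of OWL 2 RL without datatypes. A single unsafe rule, however, makes query answering $\mathrm{P^{NP}}$-hard for some fixed ontologies in $\mathcal{EL}$ and $DL\text{-}Lite_{\mathcal R}$, and undecidable for a fixed $\mathcal{EL}^+$ ontology with non-regular role inclusions.

## 1. Introduction

Applications of large ontologies often need to treat part of their data as complete and the rest as incomplete. When patients are matched to clinical trials [Patel et al. 2007], a missing laboratory finding is simply unknown, whereas a patient may be assumed to take no drugs beyond those on record. A trial that admits patients who take *only* harmless drugs needs this assumption for all drugs, including those that the knowledge base never mentions.

Hybrid MKNF knowledge bases [Motik and Rosati 2010] provide such mixed reasoning by embedding an ontology and a set of rules in the logic of minimal knowledge and negation as failure [Lifschitz 1991]. Knorr et al. [2011] gave them a well-founded semantics, computed by an alternating fixpoint, and Alferes et al. [2013] gave the corresponding query-driven procedure SLG($\mathcal O$). If the DL has data complexity $\mathcal C$, then the fixpoint has data complexity $\mathrm P^{\mathcal C}$.

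These results assume *DL-safety*, a syntactic condition that allows the rules to be grounded over the finitely many named individuals. The condition excludes natural rules. The assumption about drugs above is one example. Another is the default $\mathtt{NonMarried}(x)\leftarrow\mathbf{not}\,\mathtt{Married}(x)$, which appears in the knowledge base used to illustrate SLG($\mathcal O$) [Alferes et al. 2013, Section 4]. The justification for DL-safety is that the *two-valued* semantics is undecidable without it [Motik and Rosati 2010]. The well-founded semantics inherited the restriction. To our knowledge, it has not been determined whether that semantics needs it.

This paper shows that over $\mathcal{SROIQ}$ it does not. We allow all function-free, non-disjunctive rules, with predicates of any arity and with no condition of safety, guardedness or stratification. The table summarizes the data complexity of the well-founded semantics. Its last column is new. Upper bounds hold for every fixed ontology and rule set, and lower bounds for a suitable one. We do not consider datatypes.

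| Ontology language | DL-safe rules | Arbitrary rules |
|---|---|---|
| $\mathcal{SROIQ}$ | in $\mathrm{P^{NP}}$ | $\mathrm{P^{NP}}$-complete (Theorems 4.4, 5.2) |
| $\mathcal{EL}$, $DL\text{-}Lite_{\mathcal R}$ | in P | $\mathrm{P^{NP}}$-complete (Theorems 4.4, 5.2) |
| universal Horn | in P | in P (Proposition 5.1) |
| $\mathcal{EL}^+$ | in P | undecidable (Theorem 5.3) |

The last row shows that the result cannot be parametric in the DL, as it is in the DL-safe case. We also prove that, under the well-founded semantics, unsafe rules cannot in general be replaced by DL-safe ones, whatever first-order ontology is used (Theorem 6.1).

### The gist of the approach

The first element is symmetry. A two-valued MKNF model may treat unnamed individuals differently from one another. The alternating fixpoint makes no choices, so each of its stages is invariant under permutations of the names that do not occur in the knowledge base. Up to these permutations there are only polynomially many atoms in the size of the data, and so the computation is finite (Section 3).

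The second element is the oracle. Each step asks what the ontology entails together with an infinite set of atoms. This is not ordinary first-order entailment. In MKNF every object has a name, so what is known of all names also holds of the witnesses of existential restrictions. Moreover, one object may have several names. We show that it suffices to record how many names each object has, up to a fixed threshold. For $\mathcal{SROIQ}$ this leads to two-variable logic with counting and one domain-closure axiom, where satisfiability is in NP in the size of the data (Section 4).

Finally, an unsafe default can make every object belong to one of two classes, without determining the class of a given existential witness. This introduces disjunction into a Horn ontology, and yields the lower bounds of Section 5.

## 2. Preliminaries

### 2.1 Description Logics

An *ontology* $\mathcal O$ is a finite set of function-free first-order sentences with equality $\approx$. We identify a DL knowledge base with its first-order translation.

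In $\mathcal{EL}$, concepts are built from concept names with $\top$, $\sqcap$ and $\exists R.C$. The logic $\mathcal{EL}^+$ adds $\bot$ and arbitrary role inclusions $R_1\circ\dots\circ R_k\sqsubseteq R$, and is tractable [Baader et al. 2005]. The logic $DL\text{-}Lite_{\mathcal R}$ has inclusion and disjointness axioms between concepts $A$, $\exists R$, $\exists R^-$, and between roles.

The logic $\mathcal{SROIQ}$ [Horrocks et al. 2006] contains $\mathcal{EL}$ and $DL\text{-}Lite_{\mathcal R}$. It has Boolean connectives, nominals, inverse roles, number restrictions and role inclusions. We use two of its syntactic conditions.

- Number restrictions, $\mathit{Self}$, and axioms such as role disjointness apply only to *simple* roles, which are not implied by any composition of roles.
- The role inclusions are *regular*. For each role $R$ one can therefore compute a finite automaton that accepts the chains of roles from which the inclusions derive $R$.

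We write $\mathrm C^2$ for two-variable first-order logic with equality and counting quantifiers, over unary and binary predicates. Its satisfiability problem is decidable [Grädel et al. 1997; Pratt-Hartmann 2005]. Constants can be simulated in $\mathrm C^2$ by unary predicates with exactly one element.

### 2.2 Syntax of Hybrid MKNF Knowledge Bases

**Definition 2.1.** A *rule* has the form
$$H\leftarrow A_1,\dots,A_n,\mathbf{not}\,B_1,\dots,\mathbf{not}\,B_m,\tag{1}$$
where $H$, $A_i$ and $B_j$ are function-free atoms. A *fact* is a ground rule with empty body. A *knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology and a finite set of rules. An atom is a *DL-atom* if its predicate is $\approx$ or occurs in $\mathcal O$. A rule is *DL-safe* if each of its variables occurs in some $A_i$ that is not a DL-atom.

We do not assume DL-safety. Let $\mathsf C$ be the set of constants of $\mathcal K$, which we take to be non-empty, and let $r\ge2$ bound the arities of its predicates. For *data complexity*, the input consists of facts and atomic ABox assertions over a fixed set of predicates, and the rest of $\mathcal K$ is fixed.

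### 2.3 Well-founded Semantics of Hybrid MKNF Knowledge Bases

MKNF uses a countably infinite set $\Delta\supseteq\mathsf C$ of *standard names*. Those outside $\mathsf C$ are called *parameters*. Interpretations are Herbrand interpretations over $\Delta$ in which $\approx$ is a congruence [Motik and Rosati 2010]. Passing to the quotient, we view such a *standard interpretation* as a structure $\mathfrak A$ with true equality, together with a map $\nu$ from $\Delta$ **onto** its universe. The name $t$ denotes $\nu(t)$.

Let $\mathsf{At}$ be the set of ground atoms over $\Delta$ and the predicates of $\mathcal K$, including $\approx$. Let $\mathcal P_\Delta$ be the set of instances of $\mathcal P$ over $\Delta$. For $S\subseteq\mathsf{At}$, let $\mathrm{Mod}(S)$ be the set of standard interpretations satisfying $\mathcal O\cup S$. We call $S$ *consistent* if $\mathrm{Mod}(S)\neq\emptyset$. We write $\mathcal O\cup S\models_\Delta L$ if $L$ holds throughout $\mathrm{Mod}(S)$, and set
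$$\mathrm{Cn}(S)=\{A\in\mathsf{At}\mid\mathcal O\cup S\models_\Delta A\}.$$

**Definition 2.2.** For $S\subseteq\mathsf{At}$, let $\Gamma(S)$ be the least set $X\subseteq\mathsf{At}$ such that

1. $\mathrm{Cn}(X)\subseteq X$, and
2. $H\in X$ for every rule (1) in $\mathcal P_\Delta$ with all $A_i\in X$ and no $B_j\in S$.

The set $\Gamma'(S)$ is defined in the same way, after discarding the rules for which $\mathcal O\cup S\models_\Delta\neg H$. Put
$$\mathbf P_0=\emptyset,\qquad\mathbf N_0=\mathsf{At},\qquad\mathbf P_{i+1}=\Gamma(\mathbf N_i),\qquad\mathbf N_{i+1}=\Gamma'(\mathbf P_i),$$
with unions and intersections, respectively, at limit ordinals. Both operators are antitonic, so the $\mathbf P_i$ increase and the $\mathbf N_i$ decrease. Their limit $(\mathbf P,\mathbf N)$ is the *well-founded model* of $\mathcal K$. An atom is *true* if it is in $\mathbf P$, and *false* if it is not in $\mathbf N$. The model is *total* if $\mathbf P=\mathbf N$ and this set is consistent.

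*Query answering* is the problem of deciding whether a given ground atom is true, and whether it is false.

**Remark 2.3.** This is the construction used by Knorr et al. [2011] and Alferes et al. [2013], except that rules are instantiated over $\Delta$, as their reading in MKNF prescribes, rather than over $\mathsf C$.

For finite $S$, the relation $\models_\Delta$ is ordinary entailment, since the unused names can be mapped onto any countable model. Now suppose that $\mathcal K$ is DL-safe, and that every consistent set of atoms over $\mathsf C$ has a model with an element not denoted by $\mathsf C$. Such a set then entails no non-DL-atom containing a parameter. Hence only instances over $\mathsf C$ fire until an inconsistency arises, at which point both constructions derive everything. In this case the two constructions agree on the atoms of the finite grounding.

We next relate the fixpoint to the two-valued semantics. For a set $M$ of standard interpretations, let $\mathrm{Kn}(M)$ be the set of atoms true throughout $M$. A pair $(M',M)$ *satisfies* $\mathcal K$ if all members of $M'$ satisfy $\mathcal O$, and $H\in\mathrm{Kn}(M')$ for every rule (1) in $\mathcal P_\Delta$ with all $A_i\in\mathrm{Kn}(M')$ and no $B_j\in\mathrm{Kn}(M)$. A non-empty $M$ is an *MKNF model* if $(M,M)$ satisfies $\mathcal K$ and no $(M',M)$ with $M'\supsetneq M$ does. The usual soundness argument carries over.

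**Proposition 2.4.** *The MKNF models of $\mathcal K$ are the sets $\mathrm{Mod}(S)$ with $S$ consistent and $\Gamma(S)=S$. Every such $S$ satisfies $\mathbf P\subseteq S\subseteq\mathbf N$. If the well-founded model is total, then $\mathrm{Mod}(\mathbf P)$ is the only MKNF model.*

*Proof.* Let $M$ be an MKNF model and $S=\mathrm{Kn}(M)$. Then $S$ meets both conditions of Definition 2.2, so $\Gamma(S)\subseteq S$. The set $M'=\mathrm{Mod}(\Gamma(S))$ contains $M$, and $\mathrm{Kn}(M')=\Gamma(S)$. Thus $(M',M)$ satisfies $\mathcal K$, which gives $M'=M$ and $\Gamma(S)=S$.

Conversely, let $S=\Gamma(S)$ be consistent and $M=\mathrm{Mod}(S)$. Then $(M,M)$ satisfies $\mathcal K$. If $(M',M)$ does too, then $\mathrm{Kn}(M')\supseteq\Gamma(S)=S$, so $M'\subseteq M$.

For such an $S$, the operator $\Gamma'$ discards no rule with head in $S$, and hence $\Gamma'(S)=S$. By antitonicity and induction, $\mathbf P_i\subseteq S\subseteq\mathbf N_i$ for all $i$. In the total case, $\mathbf P=\Gamma(\mathbf N)=\Gamma(\mathbf P)$. ∎

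**Lemma 2.5.** *Let $S=\Gamma(\mathbf P_1)$. If $S$ is consistent and agrees with $\mathbf P_1$ on all predicates that occur under $\mathbf{not}$, then $\mathbf P=\mathbf N=S$.*

*Proof.* The hypothesis gives $\Gamma(S)=S$, so $\mathbf P\subseteq S\subseteq\mathbf N$. Also $\mathbf N_2\subseteq\Gamma(\mathbf P_1)=S$, and therefore $\mathbf P_3\supseteq\Gamma(S)=S$. ∎

**Example 2.6.** Let $\mathcal O$ declare $\mathtt{Takes}$ and $\mathtt{NotTakes}$ disjoint and contain
$$\mathtt{Patient}\sqcap\forall\mathtt{Takes}.\mathtt{Harmless}\sqsubseteq\mathtt{Eligible}.$$
Let $\mathcal P$ have the facts $\mathtt{Patient(ann)}$, $\mathtt{Takes(ann,aspirin)}$, $\mathtt{Harmless(aspirin)}$, and the rule
$$\mathtt{NotTakes}(x,y)\leftarrow\mathtt{Patient}(x),\mathbf{not}\,\mathtt{Takes}(x,y).$$
By Lemma 2.5, $\mathtt{NotTakes}(\mathtt{ann},t)$ is true for every name $t$ other than $\mathtt{aspirin}$. Since every object has a name, $\mathtt{Eligible(ann)}$ is true. This conclusion is lost if the rule is grounded over $\mathsf C$ only.

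## 3. Finite Computation of the Well-founded Model

In this section $\mathcal O$ is an arbitrary ontology. We first reduce the computation to finitely many entailment tests, and then express each test in first-order logic.

**Definition 3.1.** A *symmetry* is a permutation of $\Delta$ that fixes $\mathsf C$ pointwise. The *orbit* of a ground literal is the set of its images under symmetries. A set of atoms is *invariant* if it is a union of orbits, and we represent it by one atom from each orbit. An *entailment test* asks whether $\mathcal O\cup S\models_\Delta L$, where $S$ is invariant and $L$ is a ground atom or its classical negation.

Every orbit contains an atom over $\mathsf C$ and $r$ fixed parameters. With $s$ predicates, the number $b$ of orbits in $\mathsf{At}$ is therefore at most $s(|\mathsf C|+r)^r$.

**Theorem 3.2.** *For every knowledge base, $\mathbf P$ and $\mathbf N$ are invariant and are reached by stage $2b$. They can be computed with $O(b^3)$ entailment tests and additional time polynomial in the size of the data.*

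*Proof.* A symmetry $\pi$ fixes $\mathcal O$ and permutes the standard interpretations. Hence $\mathcal O\cup S\models_\Delta L$ iff $\mathcal O\cup\pi S\models_\Delta\pi L$. It also permutes $\mathcal P_\Delta$.

Let $S$ be invariant. Put $X_0=\emptyset$, and let $X_{j+1}$ consist of $\mathrm{Cn}(X_j)$ and the heads of all rules with positive body in $X_j$ and no negated atom in $S$. By induction, the $X_j$ form an increasing chain of invariant sets. The chain is constant from step $b$ on, and its limit is $\Gamma(S)$. The same holds for $\Gamma'(S)$, because the set of discarded heads is invariant.

It follows that all $\mathbf P_i$ and $\mathbf N_i$ with $i$ finite are invariant. Each of the two monotone sequences changes at most $b$ times, and the pair is final as soon as it repeats. This gives the bound $2b$.

Each of the $O(b^2)$ inner steps needs $O(b)$ tests. If rules have at most $v$ variables, every rule instance is symmetric to one over $\mathsf C$ and $v$ fixed parameters. A step thus inspects at most $|\mathcal P|(|\mathsf C|+v)^v$ instances. ∎

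To express the tests, take new unary predicates $G_1,\dots,G_r$, where $G_j(x)$ is to mean that at least $j$ parameters denote $x$. Take also a new binary predicate $E$.

**Definition 3.3.** The theory $\Omega$ consists of
$$\forall x\,(G_{j+1}(x)\to G_j(x))\qquad(1\le j<r),\tag{2}$$
$$\exists x\,G_r(x)\ \vee\ \big(\forall x\exists y\,E(x,y)\wedge\forall y\exists^{\le1}x\,E(x,y)\wedge\exists y\forall x\,\neg E(x,y)\big),\tag{3}$$
$$\forall x\,\Big(G_1(x)\vee\bigvee_{c\in\mathsf C}x\approx c\Big).\tag{4}$$
For $k\le r$, let $\mathit{par}_k(x_1,\dots,x_k)$ be the conjunction, over all non-empty $J\subseteq\{1,\dots,k\}$, of
$$\Big(\bigwedge_{i,j\in J}x_i\approx x_j\Big)\to G_{|J|}(x_{\min J}).$$
If the distinct parameters in a ground literal $L$ are $\bar\alpha=\alpha_1,\dots,\alpha_k$, put
$$L^\forall=\forall\bar x\,(\mathit{par}_k(\bar x)\to L[\bar x/\bar\alpha]).$$
For invariant $S$, the finite set $S^\forall$ contains $A^\forall$ for one atom $A$ from each orbit in $S$.

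The second disjunct of (3) can be satisfied on a universe exactly if the universe is infinite.

**Proposition 3.4.** *For every invariant $S$ and ground literal $L$,*
$$\mathcal O\cup S\models_\Delta L\quad\text{iff}\quad\mathcal O\cup\Omega\cup S^\forall\models L^\forall,$$
*where $\models$ is ordinary first-order entailment.*

*Proof.* Call a standard interpretation $(\mathfrak A,\nu)$ of the extended signature *faithful* if each $G_j$ has its intended meaning. In a faithful interpretation, $\mathit{par}_k(\bar e)$ says that no element occurs in $\bar e$ more often than it has parameter names. Equivalently, $\bar e$ is the image of $k$ distinct parameters. Any two tuples of $k$ distinct parameters are related by a symmetry. Hence, for any ground literal $L'$, the sentence $L'^\forall$ holds iff the whole orbit of $L'$ holds.

Every standard interpretation has a faithful expansion satisfying $\Omega$. Indeed, (2) is immediate and (4) follows from surjectivity. For (3), either the universe is infinite, or some element has infinitely many parameter names.

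Conversely, every countable model of $\Omega$ can be given a faithful naming. Allot infinitely many parameters to each element of $G_r$. To any other element $e$, allot as many parameters as there are $j$ with $G_j(e)$. By (3) and (4) the total is countably infinite, so the parameters can be distributed in this way. By (4) every element receives a name, and by (2) the naming is faithful.

With the Löwenheim–Skolem theorem, the right-hand side therefore says that $\mathcal O\cup S$ entails the whole orbit of $L$ under $\models_\Delta$. Since $S$ is invariant, this is equivalent to the left-hand side. ∎

## 4. An Oracle for $\mathcal{SROIQ}$

We now decide the entailment tests for $\mathcal{SROIQ}$. Axiom (4) grows with the data, so the NP bound for a fixed $\mathrm C^2$ sentence with ground literals [Pratt-Hartmann 2009] does not apply directly. We first remove role inclusions, and then prove the extension of that bound that we need.

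### 4.1 Eliminating Role Inclusions

We use the encoding of Demri and de Nivelle [2005] and Kazakov [2008] in the following form.

**Proposition 4.1.** *From a $\mathcal{SROIQ}$ ontology $\mathcal O$ one can compute a $\mathrm C^2$ sentence $\varphi_{\mathcal O}$, with constants and additional unary predicates, such that*

1. *every model of $\mathcal O$ expands to a model of $\varphi_{\mathcal O}$, and*
2. *every model of $\varphi_{\mathcal O}$ can be made a model of $\mathcal O$ by enlarging the extensions of roles.*

We recall the construction. After naming subconcepts, non-simple roles occur negatively only in role inclusions and in axioms $A\sqsubseteq\forall R.B$. For each such axiom, take a new concept $A_q$ for every state $q$ of the automaton for $R$. Replace the axiom by $A\sqsubseteq A_q$ for initial $q$, by $A_q\sqsubseteq\forall R'.A_{q'}$ for each transition $(q,R',q')$, and by $A_q\sqsubseteq B$ for final $q$. Then delete the role inclusions with non-simple right-hand side. What remains is expressible in $\mathrm C^2$.

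For the first property, interpret $A_q$ by reachability in state $q$ from an element of $A$. For the second, close the roles under the inclusions. Simple roles do not change, and every resulting $R$-edge is spanned by an old path that the automaton accepts.

### 4.2 Counting with a Closed Domain

By the normal form theorem for $\mathrm C^2$ [Pratt-Hartmann 2005; 2009], for every constant-free sentence $\varphi$ there is a sentence
$$\forall x\,\theta_1\ \wedge\ \forall x\forall y\,(x\not\approx y\to\theta_2)\ \wedge\ \bigwedge_h\forall x\,\exists^{=c_h}y\,(x\not\approx y\wedge f_h(x,y))\tag{5}$$
over a larger signature, with $\theta_1,\theta_2$ quantifier-free and the $f_h$ binary predicates, that entails $\varphi$. Moreover, every model of $\varphi$ with more than $\max_h c_h$ elements expands to a model of (5).

The next lemma is known for finite models [Kopczyński and Tan 2015]; see also Benedikt et al. [2020]. We need infinite models as well, and give a proof by the star-type method of Pratt-Hartmann.

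**Lemma 4.2.** *Let $\psi$ be a constant-free $\mathrm C^2$ sentence, and let $U_1,\dots,U_m$ be unary predicates. The set of vectors $(|U_1|,\dots,|U_m|)\in\mathbb N^m$ realized in finite or countably infinite models of $\psi$ is definable in Presburger arithmetic.*

*Proof.* Small models contribute finitely many vectors, so we may assume that $\psi$ has the form (5). Let $\rho=\sum_hc_h$.

The *1-type* of an element, and the *2-type* of a pair of distinct elements, consist of all literals true of it. A pair $(e,e')$ of distinct elements is a *ray* if some $f_h(e,e')$ holds. It is a *link* if both it and its converse are rays, and *silent* if neither is. Each element emits at most $\rho$ rays. Its *star* is its 1-type together with the multiset of the 2-types of these rays. A structure that realizes only 2-types and stars found in a model of (5) is itself a model.

Add $\rho^2+1$ unary predicates as colours. The links form a graph of degree at most $\rho$. We can thus colour any countable model $\mathfrak A$ so that distinct elements at distance at most two in this graph have different colours. Each star then has at most one link to each 1-type, and none to its own.

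Call a 1-type *frequent* if at least $4\rho+2$ elements of $\mathfrak A$ realize it. Call the elements of the other 1-types *kings*, and enumerate them. The *profile* of a non-king is its star together with its 2-types with the kings. The *frame* of $\mathfrak A$ records

- the substructure on the kings;
- the realized profiles and 2-types;
- for each profile that receives a ray from a king, the number of elements having it.

The number of kings is bounded in terms of $\psi$, and each king emits at most $\rho$ rays. Hence only finitely many frames occur.

Fix the frame of a model $\mathfrak A$. Consider numbers $w_p\in\mathbb N\cup\{\aleph_0\}$, indexed by its profiles, such that:

- (a) $w_p$ has the recorded value if $p$ receives a ray from a king;
- (b) for each frequent 1-type, the $w_p$ of that 1-type sum to at least $4\rho+2$;
- (c) for each link type $\mu$ between frequent 1-types, the $w_p$ whose star contains $\mu$ have the same sum as those whose star contains its converse.

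The profile counts of $\mathfrak A$ satisfy these conditions. Conversely, given a solution, take the kings and $w_p$ elements of each profile $p$. Assign 2-types in four steps.

1. Pairs involving a king receive the 2-types prescribed by the frame and the profiles. By (a), the kings keep their stars.
2. For each link type in (c), taken together with its converse, choose a bijection between the elements requiring the one and those requiring the other. By the colouring, no element is linked to itself and no pair is used twice.
3. Using (b), partition each frequent 1-type into classes $0,1,2$ with at least $\rho$ elements each. An element of class $i$ sends the remaining rays that it requires into a frequent 1-type $\tau$ to distinct elements of class $i+1\bmod3$ of $\tau$, avoiding its link partner. There are enough targets, since it emits at most $\rho$ rays in all. No pair is used in both directions.
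4. Every remaining pair receives a silent 2-type that occurs in $\mathfrak A$ between its two frequent 1-types. To see that one exists, choose disjoint sets of $2\rho+1$ elements of each 1-type in $\mathfrak A$. They span $(2\rho+1)^2$ pairs but emit at most $2\rho(2\rho+1)$ rays.

The result realizes only stars and 2-types of $\mathfrak A$, so it is a model. In it, $|U_i|$ is a constant plus a sum of some $w_p$. Once we fix which $w_p$ are infinite, (a)–(c) are linear conditions on the others. The required set is thus a finite union of Presburger-definable sets. ∎

**Lemma 4.3.** *Fix a constant-free $\mathrm C^2$ sentence $\varphi$ and a unary predicate $G$, over a fixed signature. The following problem is in NP. Given a finite non-empty set $D$ of constants and a set of ground literals over $D$, decide whether $\varphi$ and the literals have a model in which every element not denoted by $D$ satisfies $G$.*

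*Proof.* Models of bounded size can be guessed, so assume that $\varphi$ has the form (5). Guess the substructure $\mathfrak D$ on the elements denoted by $D$. Check that it satisfies the literals and the first two conjuncts of (5). Check also that each element has at most $c_h$ successors along $f_h$ other than itself.

The *demand* of an element of $\mathfrak D$ is its 1-type together with the number of $f_h$-successors that it still lacks, for each $h$. The possible demands form a fixed list $d_1,\dots,d_m$. Let $\psi$ be a $\mathrm C^2$ sentence stating the following, where $U$ abbreviates the union of new predicates $U_1,\dots,U_m$.

- The $U_i$ are disjoint, and all elements satisfy $\theta_1$.
- All pairs of distinct elements that are not both in $U$ satisfy $\theta_2$.
- Elements outside $U$ satisfy $G$ and the counting conditions of (5).
- Elements of $U_i$ have the 1-type of $d_i$, and have exactly the demanded numbers of $f_h$-successors outside $U$.

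Let $n_i$ be the number of elements of $\mathfrak D$ with demand $d_i$. If $\mathfrak D$ extends to a model of $\varphi$ whose new elements satisfy $G$, this extension yields a model of $\psi$ with $|U_i|=n_i$ for all $i$. Conversely, take such a model of $\psi$. Identify $U$ with $\mathfrak D$ according to the demands, and overwrite the 2-types within $U$ by those of $\mathfrak D$. This gives the required extension.

We may restrict attention to countable models, and $\psi$ does not depend on the input. By Lemma 4.2, it remains to test whether $(n_1,\dots,n_m)$ lies in a fixed Presburger-definable set. By quantifier elimination, this takes polynomial time. ∎

### 4.3 Decidability and Data Complexity

**Theorem 4.4.** *For $\mathcal{SROIQ}$ ontologies and arbitrary function-free rules of the form (1), the orbit representation of the well-founded model is computable. Query answering is decidable, and has data complexity in $\mathrm{P^{NP}}$.*

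*Proof.* By Theorem 3.2, it suffices to show that entailment tests are decidable, and are in coNP in the size of the data. Let $L$ have the parameters $\bar\alpha$, take new constants $\bar d$, and let $L^*$ be the complement of $L[\bar d/\bar\alpha]$. By Proposition 3.4, the test fails iff
$$\mathcal O\cup\Omega\cup S^\forall\cup\{\mathit{par}_k(\bar d),L^*\}$$
is satisfiable. We reduce this question to Lemma 4.3 in four steps.

*Step 1: the named elements.* Let $D$ consist of $\mathsf C$ and $\bar d$. Guess the truth values of all equalities and all $G_j$-atoms over $D$, and add the corresponding literals. Check that they make $\mathit{par}_k(\bar d)$ true, and that each constant in $\bar d$ satisfies $G_1$ or equals a member of $\mathsf C$. We can then drop $\mathit{par}_k(\bar d)$. Axiom (4) becomes equivalent to the condition that every element not denoted by $D$ satisfies $G_1$.

*Step 2: non-DL predicates.* These predicates may have any arity. They occur only in $S^\forall$, where they are positive, and possibly in $L^*$. Unless $L^*$ is a negative non-DL literal, we can interpret them as full relations.

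Suppose that $L^*=\neg p(\bar t)$ with $p$ a non-DL predicate. A sentence $A^\forall$ forces $p(\bar t)$ iff some assignment satisfying its premise turns its conclusion into that atom. Every variable of $A^\forall$ occurs in its conclusion, so the assignment takes values among the elements denoted by $\bar t$. Step 1 therefore determines, in polynomial time, whether such an assignment exists. If one does, reject. Otherwise, we can interpret the non-DL predicates as full relations with this one tuple removed.

In either case, all sentences with non-DL predicates can now be discarded.

*Step 3: role inclusions.* If $L^*=\neg R(t,t')$ for a role $R$, replace it by $X(t)$ and $Y(t')$, and add $X\sqsubseteq\forall R.\neg Y$ to $\mathcal O$, with $X,Y$ new. Treat the atomic assertions of the data as separate ground literals. Outside $\mathcal O$, roles now occur only positively, so enlarging roles preserves all those sentences. By Proposition 4.1 we may replace $\mathcal O$ by $\varphi_{\mathcal O}$.

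*Step 4: separating the data.* The remaining atoms of $S$ have arity at most two, and are of three kinds.

- An atom without parameters gives a ground literal.
- An atom without constants gives one of a fixed finite number of $\mathrm C^2$ sentences.
- An atom $R(c,\alpha)$, where $R$ may be $\approx$, gives $\forall y\,(G_1(y)\to R(c,y))$. Replace this by the ground atom $R^\to(c)$ and the fixed axiom $\forall x\forall y\,(R^\to(x)\wedge G_1(y)\to R(x,y))$, with $R^\to$ new. Treat $R(\alpha,c)$ symmetrically.

Finally, replace each constant $o$ in $\varphi_{\mathcal O}$ by a singleton predicate $N_o$, and add the ground atom $N_o(o)$.

We are left with a constant-free $\mathrm C^2$ sentence, which includes (2) and (3), polynomially many ground literals, and the closure condition of Step 1. Together these can be written in $\mathrm C^2$ with constants, which proves decidability. When only the data vary, the constant-free sentence comes from a fixed finite list. Lemma 4.3 then places satisfiability in NP. ∎

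The representation also gives all answers to a conjunction of literals, whether DL-safe or not, as a finite union of orbits. In addition, the theorem shows that the undecidability of the two-valued semantics over $\mathcal{SROIQ}$ comes from models that distinguish between parameters.

**Corollary 4.5.** *For $\mathcal{SROIQ}$ ontologies and rules of the form (1), it is decidable whether there is an MKNF model $M$ with $\mathrm{Kn}(M)$ invariant. The data complexity is in $\Sigma_2^p$.*

*Proof.* Guess an invariant $S$. By Proposition 2.4, it suffices to check that $S$ is consistent and that $\Gamma(S)=S$. Both checks use the entailment tests above. ∎

## 5. Light-weight Description Logics

### 5.1 Cases that Remain Tractable

**Proposition 5.1.**

1. *If $\mathcal O$ consists of universal Horn clauses, possibly with equality, then query answering has polynomial data complexity.*
2. *Let $\mathcal K$ be equality-free. Suppose that every variable of a DL-atom in a rule head occurs in a positive body atom whose predicate is non-DL and is defined by facts only. If ordinary entailment of ground literals has data complexity $\mathcal C$ for $\mathcal O$, then query answering has data complexity in $\mathrm P^{\mathcal C}$.*

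*Proof.* (1) Add the congruence axioms for $\approx$ to $\mathcal O$. For invariant $S$, compute the least Herbrand model of $S$ and the definite clauses, working on orbits as in Theorem 3.2. The set $S$ is consistent iff this model violates no negative clause, and in that case the model is $\mathrm{Cn}(S)$. To test $\neg H$, add the parameters of $H$ to $\mathsf C$ and check the consistency of $S\cup\{H\}$.

(2) Since $\mathcal O$ is equality-free, any standard model can be pulled back along $\nu$ to one in which distinct names denote distinct elements. Non-DL predicates can then be reinterpreted freely. Hence, while an iterate $X_j$ from the proof of Theorem 3.2 is consistent, it entails no new non-DL-atom and no non-trivial equality. All DL-atoms derived from it by rules are therefore over $\mathsf C$.

By induction, each iterate is equivalent, given $\mathcal O$, to its non-DL-atoms together with its finitely many DL-atoms over $\mathsf C$. If it becomes inconsistent, these DL-atoms are already inconsistent. Every test used in the computation thus reduces to a lookup or to ordinary entailment. ∎

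The first case covers OWL 2 RL without datatypes. The second applies to $\mathcal{EL}^+$, and shows that unsafe variables are harmless there unless they pass information to the ontology. We now show what happens when they do.

### 5.2 $\mathcal{EL}$ and $DL\text{-}Lite_{\mathcal R}$

**Theorem 5.2.** *For each of $\mathcal{EL}$ and $DL\text{-}Lite_{\mathcal R}$ there are a fixed ontology and a fixed set of rules, all but one of them DL-safe, for which query answering is $\mathrm{P^{NP}}$-hard in data complexity. This holds even for data on which the well-founded model is total.*

*Proof.* We reduce from the following problem. The input is a sequence $\Phi_1,\dots,\Phi_m$ of 3-CNF formulas on disjoint variables. A clause of $\Phi_i$ may carry a guard $y_j$ or $\neg y_j$ with $j<i$. It is *active* if it has no guard or its guard is true. The value $y_i$ is true iff the active clauses of $\Phi_i$ are unsatisfiable. The question is whether $y_m$ is true.

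This problem is $\mathrm{P^{NP}}$-hard by the Cook–Levin construction. The formula $\Phi_i$ expresses the $i$-th oracle call as a function of the earlier answers, and guarded unit clauses, padded by repetition, supply those answers. The last formula expresses the output.

Take constants for all variables, literals and clauses, and a constant $\phi_i$ for each $\Phi_i$. Record the guards by facts $\mathtt{always}(c)$, $\mathtt{if}(c,\phi_j)$ and $\mathtt{unless}(c,\phi_j)$. Both constructions use the DL-safe rules
$$\begin{aligned}
\mathtt{Active}(x)&\leftarrow\mathtt{always}(x),\\
\mathtt{Active}(x)&\leftarrow\mathtt{if}(x,y),\mathtt{Unsat}(y),\\
\mathtt{Active}(x)&\leftarrow\mathtt{unless}(x,y),\mathbf{not}\,\mathtt{Unsat}(y).
\end{aligned}$$
Each construction adds further facts and one unsafe rule, whose body is a single negated atom.

Let $B$ consist of the facts and the heads of those instances of the unsafe rule whose negated atom is not a fact. For a set $Q$ of clauses, let $B_Q=B\cup\{\mathtt{Active}(c)\mid c\in Q\}$. We shall ensure the following.

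> $(*)$ The set $B_Q$ is consistent. On the non-DL predicates and the predicate negated in the unsafe rule, $\mathrm{Cn}(B_Q)$ contains only the facts. It contains $\mathtt{Unsat}(\phi_i)$ iff the clauses of $\Phi_i$ in $Q$ are unsatisfiable.

*Construction for $\mathcal{EL}$.* Take a new constant $z$, the fact $\mathtt F(z)$, and the unsafe rule
$$\mathtt T(x)\leftarrow\mathbf{not}\,\mathtt F(x).\tag{6}$$
Further facts connect each formula to its clauses by $\mathtt{Has}$, each clause to its literals by $\mathtt L_1,\mathtt L_2,\mathtt L_3$, and each literal to its variable by $\mathtt{Pos}$ or $\mathtt{Neg}$, according to its sign. The ontology is
$$\top\sqsubseteq\exists\mathtt V.\top,\qquad\exists\mathtt{Pos}.\exists\mathtt V.\mathtt F\sqsubseteq\mathtt{Off},\qquad\exists\mathtt{Neg}.\exists\mathtt V.\mathtt T\sqsubseteq\mathtt{Off},$$
$$\exists\mathtt{Has}.(\mathtt{Active}\sqcap\exists\mathtt L_1.\mathtt{Off}\sqcap\exists\mathtt L_2.\mathtt{Off}\sqcap\exists\mathtt L_3.\mathtt{Off})\sqsubseteq\mathtt{Unsat}.$$

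In any member of $\mathrm{Mod}(B_Q)$, every element has a name and hence lies in $\mathtt T$ or $\mathtt F$. Call a variable true if it has a $\mathtt V$-successor in $\mathtt T$. Every false literal then lies in $\mathtt{Off}$. So a falsified clause of $\Phi_i$ in $Q$ forces $\mathtt{Unsat}(\phi_i)$.

Conversely, any truth assignment gives a model on $\Delta$ in which each name denotes itself. Let $\mathtt V$ send true variables to a fixed parameter and all other elements to $z$. Interpret $\mathtt{Off}$ and $\mathtt{Unsat}$ minimally, and all other predicates exactly as in $B_Q$. Here $\mathtt{Unsat}(\phi_i)$ holds only if a clause of $\Phi_i$ in $Q$ is falsified. This proves $(*)$.

*Construction for $DL\text{-}Lite_{\mathcal R}$.* The unsafe rule is $\mathtt{No}(x,y)\leftarrow\mathbf{not}\,\mathtt{opt}(x,y)$. Facts put the variables in $\mathtt{Var}$. They also connect, by $\mathtt{opt}$, each variable to its two literals, and each clause to its literals and to its formula. The ontology declares both $\mathtt{Pick}$ and $\mathtt{Drop}$ disjoint from $\mathtt{No}$, and contains
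$$\mathtt{Var}\sqsubseteq\exists\mathtt{Drop},\quad\mathtt{Active}\sqsubseteq\exists\mathtt{Pick},\quad\exists\mathtt{Drop}^-\sqsubseteq\neg\exists\mathtt{Pick}^-,\quad\exists\mathtt{Pick}^-\sqsubseteq\mathtt{Unsat}.$$

In any member of $\mathrm{Mod}(B_Q)$, each variable drops one of its two literals, because every element has a name. Choose such a literal for each variable and call it false. Each clause in $Q$ picks one of its literals, which cannot be false, or else picks its formula. So a falsified clause of $\Phi_i$ in $Q$ forces $\mathtt{Unsat}(\phi_i)$.

Conversely, given an assignment, let each name denote itself and let each variable drop its false literal. Let each clause in $Q$ pick a true literal if it has one, and its formula otherwise. Interpret $\mathtt{Unsat}$ minimally and the other predicates as in $B_Q$. This proves $(*)$.

*The fixpoint.* Let $W=\mathrm{Cn}(B_Q)$ for $Q$ the set of all clauses. By $(*)$, if $S$ contains the facts then $\Gamma(S)\subseteq W$. Since $W$ is consistent, if $S\subseteq W$ then $\Gamma'(S)$ discards no rule with head in $W$. By induction, every $\mathbf P_i$ is contained in $W$ and every $\mathbf N_i$ contains the facts. As $\mathbf P$ also contains the facts, we obtain $\mathbf N=\Gamma(\mathbf P)\subseteq W$ and $\mathbf P=\Gamma(\mathbf N)$.

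Both sets therefore agree with the facts on the predicate negated in the unsafe rule. Thus $\mathbf P=\mathrm{Cn}(B_Q)$ and $\mathbf N=\mathrm{Cn}(B_{Q'})$, where $Q$ and $Q'$ are the clauses made $\mathtt{Active}$ by the rules in $\Gamma(\mathbf N)$ and $\Gamma(\mathbf P)$, respectively.

Suppose that, for all $j<i$, both $\mathbf P$ and $\mathbf N$ contain $\mathtt{Unsat}(\phi_j)$ exactly when $y_j$ is true. Then $Q$ and $Q'$ both contain exactly the active clauses of $\Phi_i$. By $(*)$, the same statement holds for $i$. Hence the model is total, and $\mathtt{Unsat}(\phi_m)$ is true iff $y_m$ is. ∎

Both logics are contained in $\mathcal{SROIQ}$. Theorems 4.4 and 5.2 thus give $\mathrm{P^{NP}}$-completeness for all three.

### 5.3 $\mathcal{EL}^+$

Without regularity, the default (6) alone destroys decidability.

**Theorem 5.3.** *There is a fixed $\mathcal{EL}^+$ ontology for which query answering is undecidable, even if the program consists of facts and the rule (6), and the well-founded model is total.*

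*Proof.* Fix a deterministic Turing machine with undecidable halting problem. Write configurations as words, so that one step adds at most one symbol. Halting configurations have no successor. Write a computation as $w_0\#w_1^R\#w_2\#w_3^R\#\cdots$, with every second block reversed.

Let $\Lambda$ be the set of finite words that end in one of two ways:

- with two complete blocks, the second of which does not encode the successor of the first;
- with a complete block followed by a $\#$-free word at least two symbols longer.

This language is context-free, by the usual construction for invalid computations [Hartmanis 1967]. An infinite word starting with $w_0\#$ has no prefix in $\Lambda$ iff it is the infinite computation from $w_0$. Pad the alphabet to a power of two and encode its symbols by words of equal length over $\{\mathtt a,\mathtt b\}$. Let $u$ encode $w_0\#$. Then the machine halts from $w_0$ iff every infinite extension of $u$ has a prefix in the encoded language.

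Take a grammar for that language in Chomsky normal form, with start symbol $Z$, and regard its symbols as roles. The ontology contains $N_1\circ N_2\sqsubseteq N$ for each production $N\to N_1N_2$, and $e\sqsubseteq N$ for each terminal production $N\to e$. It also contains
$$\mathtt{Run}\sqsubseteq\exists\mathtt V.\top,\qquad\exists Z.\top\sqsubseteq\mathtt{Goal},$$
$$\mathtt{Run}\sqcap\exists\mathtt V.\mathtt T\sqsubseteq\exists\mathtt a.\mathtt{Run},\qquad\mathtt{Run}\sqcap\exists\mathtt V.\mathtt F\sqsubseteq\exists\mathtt b.\mathtt{Run}.$$
The facts describe a path $c_0,\dots,c_n$ labelled $u$, together with $\mathtt{Run}(c_n)$ and $\mathtt F(z)$. Let $B$ consist of the facts and all $\mathtt T(t)$ with $t\ne z$.

In any member of $\mathrm{Mod}(B)$, every element lies in $\mathtt T$ or $\mathtt F$. The path therefore continues indefinitely within $\mathtt{Run}$. If the machine halts, some prefix of its label is generated by $Z$, and so $\mathtt{Goal}(c_0)$ holds.

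Conversely, any infinite extension of $u$ gives a member of $\mathrm{Mod}(B)$ in which each name denotes itself. Continue the path through distinct parameters, and let $\mathtt{Run}$ hold from $c_n$ on. Put $\mathtt F=\{z\}$ and $\mathtt T=\Delta\setminus\{z\}$. Let $\mathtt V$ lead from a $\mathtt{Run}$ element to $c_0$ if the next letter is $\mathtt a$, and to $z$ otherwise. Interpret the nonterminals and $\mathtt{Goal}$ minimally. If the machine does not halt, its computation gives such a model in which $\mathtt{Goal}(c_0)$ fails.

These models also show that $B$ is consistent and entails no $\mathtt F$-atom other than $\mathtt F(z)$. By Lemma 2.5, $\mathbf P=\mathbf N=\mathrm{Cn}(B)$. Thus $\mathtt{Goal}(c_0)$ is true iff the machine halts. ∎

## 6. Expressive Power of Unsafe Rules

Over $\mathcal{SROIQ}$, unsafe rules leave the upper bound on data complexity unchanged. They nevertheless add expressive power. Let $D_n$ consist of the facts $\mathtt p(c_1),\dots,\mathtt p(c_n)$, where the $c_i$ are distinct constants that occur nowhere else.

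**Theorem 6.1.** *There are a knowledge base with a $\mathcal{SROIQ}$ ontology and a ground atom such that, after $D_n$ is added, the atom is true in the well-founded model iff $n$ is odd. No DL-safe knowledge base, grounded over its constants as in Alferes et al. [2013], has this property, whatever its first-order ontology.*

*Proof.* Take the rules
$$\mathtt{In}(x)\leftarrow\mathtt p(x),\qquad\mathtt{Out}(x)\leftarrow\mathbf{not}\,\mathtt p(x),\qquad\mathtt{same}(x,x)\leftarrow\mathtt p(x),$$
$$\mathtt{Diff}(x,y)\leftarrow\mathtt p(x),\mathtt p(y),\mathbf{not}\,\mathtt{same}(x,y).$$
The ontology makes $\mathtt{Diff}$ irreflexive, and $\mathtt M$ symmetric, irreflexive and functional. It also contains
$$\mathtt{In}\sqcap\mathtt{Out}\sqsubseteq\bot,\qquad\mathtt{In}\sqsubseteq\exists\mathtt M.\mathtt{In}\sqcup\exists\mathtt R.(\{o\}\sqcap\mathtt{Odd}).$$

Let $B$ consist of all $\mathtt p(c_i)$, $\mathtt{In}(c_i)$ and $\mathtt{same}(c_i,c_i)$, all $\mathtt{Diff}(c_i,c_j)$ with $i\neq j$, and $\mathtt{Out}(t)$ for all names $t$ other than the $c_i$. It has a model in which each name denotes itself, $\mathtt{Odd}(o)$ holds, and no further $\mathtt p$- or $\mathtt{same}$-atom holds. By Lemma 2.5, $\mathbf P=\mathbf N=\mathrm{Cn}(B)$.

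In every member of $\mathrm{Mod}(B)$, the concept $\mathtt{In}$ has exactly $n$ elements. There is such a model with $\mathtt{Odd}(o)$ false iff these elements have a perfect matching. Hence $\mathtt{Odd}(o)$ is true iff $n$ is odd.

Now fix a DL-safe knowledge base, and let $k$ bound its arities and the number of variables in a rule. As in Theorem 3.2, all sets arising in its computation on $D_n$ are invariant under permutations of $c_1,\dots,c_n$. For $n\ge k$, the orbits of atoms are described by a finite list of patterns that does not depend on $n$. Rule application acts on sets of patterns in the same way for all such $n$.

For a set $\sigma$ of patterns, let $\sigma(n)$ be the corresponding set of atoms. Then $\sigma(n)\subseteq\sigma(n+1)$. So for each literal $L$ over the fixed constants and $c_1,\dots,c_k$, the truth of $\mathcal O\cup\sigma(n)\models L$ is monotone in $n$, and hence eventually constant. There are finitely many pairs $(\sigma,L)$. For all large $n$ the entire computation on patterns is therefore the same, and so is the truth value of any fixed atom. ∎

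## 7. Discussion and Conclusions

### 7.1 Related Work

The closest results are the undecidability of two-valued Hybrid MKNF without DL-safety [Motik and Rosati 2010] and the complexity bounds for the DL-safe well-founded semantics [Knorr et al. 2011; Alferes et al. 2013]. Like Alferes et al., we take the alternating fixpoint as the semantics to be queried. Liu and You [2017] showed that this fixpoint need not yield a three-valued MKNF model even when one exists. We make no claim about deciding the existence of such models. Alberti et al. [2022] study infinite groundings that arise from function symbols, where rules alone already cause undecidability.

Other formalisms let non-monotonic reasoning reach unnamed individuals under syntactic restrictions. These include the decidable fragments of the DLs of minimal knowledge of Donini et al. [2002], and the guarded well-founded rules of Gottlob et al. [2012]. The weak safety of Rosati [2006] still constrains the variables of rule heads. Baader and Hollunder [1995] found terminological open defaults undecidable under Skolemization, and restricted them to named individuals. Theorem 4.4 imposes no condition on the variables of a rule.

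The symmetry argument has well-known precursors. Levesque [1984] used the interchangeability of standard names to describe the known instances of a formula by equalities. Finite descriptions of this kind also underlie Datalog with equality constraints [Kanellakis et al. 1995]. In our setting, the resulting infinite relations are fed back into an ontology, and several names may denote one object. Proposition 3.4 accounts for both features.

Axiom (4) relates unsafe rules to ontologies with closed predicates. These are known to make light-weight DLs intractable [Lutz et al. 2019], and to have coNP data complexity for instance queries in $\mathcal{ALCHOIQ}$ [Lukumbuzya et al. 2024]. Our tests also contain sentences that connect all pairs of unnamed objects, which is why we work in $\mathrm C^2$. The use of a covering to encode propositional satisfiability, as in Theorem 5.2, goes back to Schaerf [1993].

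### 7.2 Conclusions

For function-free, non-disjunctive rules over $\mathcal{SROIQ}$, the well-founded fixpoint does not need DL-safety. Dropping it preserves decidability and the $\mathrm{P^{NP}}$ bound on data complexity, and lets closed-world assumptions apply to the whole domain. For $\mathcal{EL}$ and $DL\text{-}Lite_{\mathcal R}$ some restriction is still needed for tractability, unless $\mathrm P=\mathrm{NP}$. For $\mathcal{EL}^+$ one is needed even for decidability.

Our algorithm works bottom-up. A natural next step is a tabled procedure in the manner of SLG($\mathcal O$), with one table per orbit and the oracle of Section 4. It also remains to treat datatypes, and to classify the individual ontologies for which arbitrary rules stay tractable.
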